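\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}

\title[A short proof of Bayesian well-posedness for diffusions]{A short proof of the well-posedness of Bayesian inference for discretely observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Bayesian recovery of H\"older continuous, time-dependent drift and diffusion coefficients from finitely many observations of a diffusion that is reflected or absorbed at the ends of an interval. We give a short proof of the theorem of Croix, Dashti and Kiss that the posterior exists and is continuous in the data. The parametrix series is replaced by one application of It\^o's formula on a short time interval, followed by the Markov property. The resulting bound on the likelihood is polynomial, rather than exponential, in the coefficients. One polynomial moment of the prior therefore suffices, and Gaussian priors become admissible.
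\end{abstract}
\maketitle

{\small
\noindent{\it Key words.} Bayesian inference, diffusion processes, transition densities, It\^o's formula\\
\noindent{\it AMS subject classifications.} 62G05, 62F15, 60J60, 35K08}

\section{Introduction}

A diffusion on $[0,1]$, reflected or absorbed at the boundary, is described in the interior by
\begin{equation}\label{e:sde}
dX_t=b(X_t,t)\,dt+\sqrt{a(X_t,t)}\,dW_t .
\end{equation}
Suppose that $\theta=(a,b)$ is unknown and that the process is seen at positions $y_1,\dots,y_n$ at times $s_1<\dots<s_n$. If $p^\theta(x,t;\xi,\tau)$ denotes the density of $X_t$ at $x$ given $X_\tau=\xi$, the likelihood is
\begin{equation}\label{e:lik}
\cL^{y,s}(\theta)=\prod_{i=1}^{n-1}p^\theta(y_{i+1},s_{i+1};y_i,s_i).
\end{equation}
A prior may charge coefficients of arbitrarily large norm, and diffusion coefficients arbitrarily close to zero. To normalise the posterior, one must then know how fast $p^\theta$ can grow with $\theta$.

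Work on posterior consistency, such as \cite{NS,Nickl}, uses smoother, time-independent coefficients with a fixed lower bound on $a$. Croix, Dashti and Kiss \cite{CDK} proved well-posedness for H\"older coefficients without such a bound. They construct $p^\theta$ as a parametrix series \cite{Friedman}, estimate each iterated kernel and its dependence on $\theta$, and sum the estimates with a Mittag-Leffler function. Their bound is exponential in $\theta$ and excludes Gaussian priors. On the whole space, stability in the coefficients is also obtained from the series in \cite{KKM}.

In this paper we prove their theorem without iterated kernels. We apply It\^o's formula to a heat kernel frozen at the terminal point. On a short time interval, whose length is a power of the size of $\theta$, this gives $M\le C+M/2$ for a weighted supremum $M$ of the smoothed law of $X_t$. Smoothing makes $M$ finite, so $M\le 2C$, and a bounded continuous density follows. Longer times cost nothing, because the density is an average of the densities for the last short step. This is why our bound is polynomial. One Gaussian inequality and one Beta integral take the place of Propositions 4.2 and 4.3 and the three auxiliary lemmas of \cite{CDK}.

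The closest earlier argument is that of Bass and Perkins \cite{BP} (see also \cite{Menozzi}). They prove uniqueness for martingale problems by testing against regularised frozen kernels and deriving an inequality $M\le M/2$ for the difference of two resolvents. We use their idea for pointwise bounds at fixed times. The identity \eqref{e:duhamel} below is the one that is iterated in the McKean--Singer form of the parametrix method \cite{MS,KKM}, and the use of image kernels for the boundary conditions is taken from \cite{CDK}. Positivity comes from the classical chaining argument \cite{FS,CM}, and the final passage from likelihood to posterior is that of Latz \cite{Latz}. All these steps are proved below.

\section{Main results and assumptions}

Fix $T>0$ and $\alpha\in(0,1]$. Let $\mathcal C^{0,\alpha}$ be the space of continuous functions on $[0,1]\times[0,T]$ with finite norm
\[
\|f\|=\sup|f|+\sup_{t,\;x\ne z}\frac{|f(x,t)-f(z,t)|}{|x-z|^\alpha}.
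\]
For $\theta=(a,b)$ put $\|\theta\|=\|a\|+\|b\|$ and $m_a=\min a$, and define
\[
\Lambda_\alpha=\{\theta\in(\mathcal C^{0,\alpha})^2:m_a>0\},
\qquad \rho(\theta)=\frac{1\vee\|\theta\|}{m_a}\ge1 .
\]

The reflected process solves \eqref{e:sde} with an extra term $d\ell^0_t-d\ell^1_t$, where $\ell^i$ is continuous, nondecreasing, and grows only when $X_t=i$. For continuous $a>0$ and bounded measurable $b$, this equation has a weak solution in $[0,1]$ from every starting point $(\xi,\tau)$, which is unique in law and Markov \cite{SV}. This fact defines the model. Apart from It\^o's formula, it is all that the proofs of our two theorems take from diffusion theory. It gives no density bound: for merely continuous $a$, the law of $X_t$ can be singular \cite{FK}.

Throughout, $X$ is the reflected process. Set $\zeta=\infty$ in the case of reflection, and let $\zeta$ be the hitting time of $\{0,1\}$ in the case of absorption. Given $X_\tau=\xi$, define a measure $P_t$ of mass at most one by
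\[
P_tf=\E[f(X_t);\,t<\zeta].
\]
The transition density $p^\theta(\cdot,t;\xi,\tau)$ in \eqref{e:lik} is the continuous density of $P_t$. There is at most one, and we shall prove that it exists. The observation times $0\le s_1<\dots<s_n\le T$ are fixed, with $n\ge1$. The Hellinger distance $d_{\rm H}$ is the $L^2$ distance between square roots of densities.

\begin{thm}[Well-posedness]\label{t:main}
Let $\mu_0$ be a Borel probability measure on $\Lambda_\alpha$ such that
\begin{equation}\label{e:moment}
\E^{\mu_0}\big[\rho^{(n-1)/\alpha}\big]<\infty .
\end{equation}
This holds in particular if, for some $C>0$ and $q>2/\alpha$,
\begin{equation}\label{e:cdk}
\E^{\mu_0}\big[\exp\big(Cm_a^{1-q}(1\vee\|\theta\|)^q\big)\big]<\infty .
\end{equation}
Then, for either boundary behaviour and every $y\in(0,1)^n$, the number $\cZ(y,s)=\int\cL^{y,s}\,d\mu_0$ lies in $(0,\infty)$, and
\[
\frac{d\mu^{y,s}}{d\mu_0}(\theta)=\frac{\cL^{y,s}(\theta)}{\cZ(y,s)}
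\]
defines a unique posterior measure. The map $y\mapsto\mu^{y,s}$ is continuous for $d_{\rm H}$.
\end{thm}

The same estimates control approximations of the posterior.

\begin{thm}[Approximation]\label{t:approx}
Assume \eqref{e:moment} and fix $y\in(0,1)^n$. Let $\theta\mapsto\theta_k=(a_k,b_k)$, $k\in\mathbb N$, be measurable maps of $\Lambda_\alpha$ into itself such that
\[
m_a\le Cm_{a_k},\qquad \|\theta_k\|\le C(1\vee\|\theta\|),\qquad \|\theta-\theta_k\|\le F(\theta)\psi(k),
\]
where $\E^{\mu_0}[\rho^{(n+3)/\alpha}F]<\infty$. Then the probability measures $\mu_k^{y,s}(d\theta)\propto\cL^{y,s}(\theta_k)\,\mu_0(d\theta)$ are well defined, and $d_{\rm H}(\mu^{y,s},\mu_k^{y,s})\le C'\sqrt{\psi(k)}$ with $C'$ independent of $k$.
\end{thm}

\begin{rem}
Theorem \ref{t:main} contains \cite[Theorem 2.1]{CDK}. By the convention stated in Section 4.1 of that paper, the norms are replaced by their maximum with $1$, and $m_a$ by $1\wedge m_a$, so the hypothesis there implies \eqref{e:cdk}. Without this convention the statement is false when $n\ge2$ and $y_1=\dots=y_n$, and remains true for all other data. We prove both facts in Appendix \ref{s:app}, which is not used elsewhere.
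\end{rem}

\begin{rem}
The H\"older quotient printed in \cite{CDK} allows the two time arguments to differ. That norm and the parabolic H\"older norm both dominate ours, and the two theorems hold for them with the same proofs.
\end{rem}

\begin{rem}
The approximation theorem of \cite{CDK} concerns $F=C_1\exp(C_1\|\theta\|^q)$. This choice is admissible here when their integrability condition holds, under their convention, with a constant $C>C_1$. Their proof also uses that condition with a sufficiently large constant.
\end{rem}

\section{Application to Gaussian priors}

It is suggested in \cite[Remark 2.3]{CDK} that the exclusion of Gaussian priors may be due to the method. The next proposition confirms this, and its second part covers the Birth-and-Death model studied there.

\begin{prop}\label{p:gauss}
Let $f$ and $\tilde f$ be Gaussian random elements of a separable closed subspace of $\mathcal C^{0,\alpha}$. Condition \eqref{e:moment} holds for every $n$ if $\mu_0$ is the law of either of the following pairs:
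\begin{itemize}
\item[i.] $(e^f,\tilde f)$;
\item[ii.] $\big((U+\gamma x)/N,\;U-\gamma x\big)$, where $N,\gamma>0$, $U=(1-e^{x-1})g(f)$, and $g$ is Lipschitz with $g(u)\ge(2+|u|)^{-1}$.
\end{itemize}
\end{prop}

\section{Proofs}

We first study the transition densities (Subsection \ref{s:dens}) and then deduce the statements about posteriors (Subsections \ref{s:post} and \ref{s:gauss}). The value of $C$ may change between occurrences. In Subsection \ref{s:dens} it depends only on $\alpha$.

\subsection{Transition densities}\label{s:dens}

For $0<m\le K$, let $\Lambda(m,K)$ be the convex set of $\theta\in\Lambda_\alpha$ with $m_a\ge m$ and $\|\theta\|\le K$.

\begin{thm}\label{t:dens}
Let $0\le\tau<t\le T$ and $Q=(m(t-\tau))^{-1/2}+(K/m)^{1/\alpha}$. For $\theta\in\Lambda(m,K)$, the density $p^\theta=p^\theta(x,t;\xi,\tau)$ exists and has the following properties.
\begin{itemize}
\item (Continuity): it is continuous in $(x,\xi,\theta)\in[0,1]^2\times\Lambda(m,K)$.
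\item (Upper bound): $p^\theta\le CQ$.
\item (Lipschitz bound): $|p^\theta-p^{\theta'}|\le C(t-\tau)Q^5\|\theta-\theta'\|$ for $\theta'\in\Lambda(m,K)$.
\item (Positivity): $p^\theta>0$ for $x,\xi\in(0,1)$.
\end{itemize}
\end{thm}

The process $(X_{r/m})_r$ has coefficients $m^{-1}\theta(\cdot,\cdot/m)$, and this change of time preserves both $Q$ and $(t-\tau)\|\theta-\theta'\|$. For the rest of this subsection we therefore assume $m=1\le K$.

\subsubsection{Heat kernels}

Let $\varphi_v$ be the centred Gaussian density of variance $v$. For $x,z\in[0,1]$ put
\begin{equation}\label{e:images}
Z^\pm_v(z,x)=\sum_{k\in\mathbb Z}\big(\varphi_v(z-x-2k)\pm\varphi_v(z+x-2k)\big).
\end{equation}
Write $Z=Z^+$ for reflection and $Z=Z^-$ for absorption. Both $\partial_zZ^+_v$ and $Z^-_v$ vanish at $z\in\{0,1\}$, and
\[
\partial_vZ_v=\tfrac12\partial_z^2Z_v,\qquad \int_0^1Z^+_v(z,x)\,dz=1,\qquad |Z_v|\le Z_v^+\le C(1+v^{-1/2}).
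\]
For continuous $f$, the function $z\mapsto\int_0^1Z^\pm_v(z,x)f(x)\,dx$ is the convolution of $\varphi_v$ with the even or odd $2$-periodic extension of $f$. As $v\to0$ it converges boundedly to $f$, on $[0,1]$ for $Z^+$ and on $(0,1)$ for $Z^-$.

We need one further estimate. For $\beta\in\{0,\alpha\}$ and $0\le j\le4$,
\begin{equation}\label{e:gauss}
|z-x|^\beta\,|\partial_z^jZ_v(z,x)|\le Cv^{(\beta-j)/2}Z^+_{2v}(z,x).
\end{equation}
Indeed, $|u|^\beta|\varphi_v^{(j)}(u)|\le Cv^{(\beta-j)/2}\varphi_{2v}(u)$ by scaling from $v=1$, and every argument $u$ in \eqref{e:images} satisfies $|u|\ge|z-x|$.

\subsubsection{Short times}

\begin{prop}\label{p:short}
There is $c\in(0,1]$, depending only on $\alpha$, with the following property. If $\theta,\theta'\in\Lambda(1,K)$ and $0<t-\tau\le h:=cK^{-2/\alpha}$, then $P_t$ has a continuous density, and
\begin{align}
p^\theta(x,t;\xi,\tau)&\le C(t-\tau)^{-1/2},\label{e:up}\\
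|p^\theta(x,t;\xi,\tau)-Z_{v}(\xi,x)|&\le CK(t-\tau)^{(\alpha-1)/2},\label{e:near}\\
|p^\theta(x,t;\xi,\tau)-p^{\theta'}(x,t;\xi',\tau)|&\le C\,\frac{\|\theta-\theta'\|+|\xi-\xi'|^{1/2}}{(t-\tau)^{3/4}},\label{e:stab}
\end{align}
where $v=\int_\tau^ta(x,\sigma)\,d\sigma$.
\end{prop}

\begin{proof}
\emph{Step 1: It\^o's formula.} Let $0<t-\tau\le1$, $x\in[0,1]$ and $\epsilon\ge0$. For $\tau\le r<t$ set
\begin{align*}
v(r)&=\epsilon+\int_r^ta(x,\sigma)\,d\sigma\ \ge\ t-r,\\
H_\epsilon(z,r)&=\tfrac12\big(a(z,r)-a(x,r)\big)\partial_z^2Z_{v(r)}(z,x)+b(z,r)\,\partial_zZ_{v(r)}(z,x).
\end{align*}
Thus $H_\epsilon=(\partial_r+\frac12a\partial_z^2+b\partial_z)Z_{v(r)}(z,x)$. For $\epsilon>0$, apply It\^o's formula to $Z_{v(r)}(X_r,x)$ on $[\tau,t\wedge\zeta]$. The stochastic integral has a bounded integrand, and the boundary terms vanish by the boundary conditions on $Z$. Hence
\begin{equation}\label{e:ito}
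P_tZ_\epsilon(\cdot,x)=Z_{v(\tau)}(\xi,x)+\int_\tau^tP_rH_\epsilon(\cdot,r)\,dr .
\end{equation}
By \eqref{e:gauss}, $|H_\epsilon|\le CK(v^{\alpha/2-1}+v^{-1/2})Z^+_{2v}$ with $v=v(r)$. Since $v\ge t-r$, $t-r\le1$ and $\alpha\le1$, there is $C_0=C_0(\alpha)$ such that
\begin{equation}\label{e:H}
|H_\epsilon(z,r)|\le C_0K(t-r)^{\alpha/2-1}Z^+_{2v(r)}(z,x).
\end{equation}
With $\mathrm B$ the Beta function, choose $c$ so that $C_0\mathrm B(\frac\alpha2,\frac14)c^{\alpha/2}\le\frac12$. Then, for $t-\tau\le h$ and $\nu\in\{\frac12,\frac34\}$,
\begin{equation}\label{e:beta}
\begin{split}
C_0K\int_\tau^t(t-r)^{\alpha/2-1}(r-\tau)^{-\nu}dr
&=C_0K\,\mathrm B(\tfrac\alpha2,1-\nu)(t-\tau)^{\alpha/2-\nu}\\
&\le\tfrac12(t-\tau)^{-\nu}.
\end{split}
\end{equation}
Below, suprema in $(x,t)$ are over $x\in[0,1]$ and $\tau<t\le(\tau+h)\wedge T$.

\smallskip
\emph{Step 2: the smoothed law is bounded.} Consider reflection first. Fix $\epsilon_0>0$ and put
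\[
M=\sup_{\epsilon\ge\epsilon_0}\ \sup_{x,t}\ (t-\tau)^{1/2}P_tZ^+_\epsilon(\cdot,x).
\]
This is finite, because $Z^+_\epsilon\le C(1+\epsilon_0^{-1/2})$. If $\epsilon\ge\epsilon_0$ then also $2v(r)\ge\epsilon_0$, so $P_rZ^+_{2v(r)}(\cdot,x)\le M(r-\tau)^{-1/2}$. Now \eqref{e:ito}, \eqref{e:H} and \eqref{e:beta} give $M\le C+M/2$, that is, $M\le2C$. As $\epsilon_0$ was arbitrary,
\begin{equation}\label{e:smooth}
P_tZ^+_\epsilon(\cdot,x)\le C(t-\tau)^{-1/2}\qquad\text{for all }\epsilon>0 .
\end{equation}
Absorption only decreases $P_t$, so \eqref{e:smooth} holds in that case too.

\smallskip
\emph{Step 3: the density.} For each $r<t$, the integrand in \eqref{e:ito} is continuous in $(\epsilon,x)\in[0,1]^2$. By \eqref{e:H} and \eqref{e:smooth} it is dominated by $CK(t-r)^{\alpha/2-1}(r-\tau)^{-1/2}$. The right side of \eqref{e:ito} is therefore continuous on this square. So, as $\epsilon\to0$, $P_tZ_\epsilon(\cdot,x)$ converges uniformly in $x$ to a continuous function $p_t(x)$.

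Multiply by a continuous $f(x)$ and integrate in $x$. In the limit we obtain $P_tf=\int_0^1fp_t\,dx$; under absorption we use here that $P_t$ is carried by $(0,1)$. Thus $p_t=p^\theta(\cdot,t;\xi,\tau)$, and \eqref{e:smooth} gives \eqref{e:up}. From now on $\epsilon=0$, and \eqref{e:ito} reads
\begin{equation}\label{e:duhamel}
p_t(x)=Z_{v(\tau)}(\xi,x)+\int_\tau^t\!\!\int_0^1H_0(z,r)\,p_r(z)\,dz\,dr .
\end{equation}
Integrating the dominating function gives \eqref{e:near}.

\smallskip
\emph{Step 4: stability.} Let primes refer to $(\theta',\xi')$, and put $\delta=\|\theta-\theta'\|$. A dot denotes the derivative in $\lambda\in[0,1]$ along the segment $\theta+\lambda(\theta'-\theta)$, which lies in $\Lambda(1,K)$. We have $|\dot v|\le\delta(t-r)\le\delta v$ and $\dot Z=\frac12\dot v\,\partial_z^2Z$, while
\begin{align*}
\dot H_0={}&\tfrac12\big(\dot a(z,r)-\dot a(x,r)\big)\partial_z^2Z+\dot b\,\partial_zZ\\
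&+\tfrac12\dot v\Big(\tfrac12\big(a(z,r)-a(x,r)\big)\partial_z^4Z+b\,\partial_z^3Z\Big).
\end{align*}
By \eqref{e:gauss}, $|\dot Z|\le C\delta Z^+_{2v}$ and $|\dot H_0|\le C\delta K(t-r)^{\alpha/2-1}Z^+_{2v}$. Integrating in $\lambda$,
\[
|Z_{v(\tau)}-Z_{v'(\tau)}|\le C\delta(t-\tau)^{-1/2},\qquad
\int_0^1|H_0-H_0'|\,dz\le C\delta K(t-r)^{\alpha/2-1}.
\]
The cases $j=0,1$ of \eqref{e:gauss} also give
\[
|Z_{v(\tau)}(\xi,x)-Z_{v(\tau)}(\xi',x)|
\le C\min\Big\{\frac1{\sqrt{t-\tau}},\frac{|\xi-\xi'|}{t-\tau}\Big\}
\le\frac{C|\xi-\xi'|^{1/2}}{(t-\tau)^{3/4}} .
\]
Put $D=\sup_{x,t}(t-\tau)^{3/4}|p_t(x)-p'_t(x)|$, which is finite by \eqref{e:up}. Subtract the two identities \eqref{e:duhamel}, writing
\[
H_0p_r-H_0'p_r'=(H_0-H_0')p_r'+H_0(p_r-p_r').
\]
By \eqref{e:up} and \eqref{e:beta}, the first term contributes at most $C\delta(t-\tau)^{-1/2}$. By \eqref{e:H} and \eqref{e:beta}, the second contributes at most $\frac12D(t-\tau)^{-3/4}$. Hence $D\le C(\delta+|\xi-\xi'|^{1/2})+D/2$, which proves \eqref{e:stab}.
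\end{proof}

\subsubsection{Arbitrary times}

\begin{proof}[Proof of Theorem \ref{t:dens}]
Take an integer $J\ge(t-\tau)/h$, and put $\eta=(t-\tau)/J$ and $t_j=\tau+j\eta$. By the Markov property, $P_t$ has the density
\begin{equation}\label{e:chain}
p^\theta(x,t;\xi,\tau)=\int_{[0,1]^{J-1}}\prod_{j=1}^Jp^\theta(z_j,t_j;z_{j-1},t_{j-1})\,dz_1\cdots dz_{J-1},
\end{equation}
where $z_0=\xi$ and $z_J=x$. By Proposition \ref{p:short}, each factor is bounded and jointly continuous in $(z_j,z_{j-1},\theta)$. This proves existence and continuity.

For the two bounds take $J=\lceil(t-\tau)/h\rceil$. Then $\eta\ge\frac12\min\{h,t-\tau\}$, so $\eta^{-1/2}\le CQ$. The last factor in \eqref{e:chain} is at most $C\eta^{-1/2}$, and the product of the others has integral at most one. Thus $p^\theta\le CQ$.

Next, change $\theta$ to $\theta'$ in one factor at a time. In each of the $J$ resulting terms, bound the difference by \eqref{e:stab}, and bound the last factor, if it is not the difference, by \eqref{e:up}. What remains has integral at most one. Since $Q\ge1$,
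\[
|p^\theta-p^{\theta'}|\le CJ\eta^{-5/4}\|\theta-\theta'\|\le C(t-\tau)Q^5\|\theta-\theta'\| .
\]

For positivity, let $I\subset(0,1)$ be a compact interval containing $x$ and $\xi$, and let $J\to\infty$. Suppose that $z,z'\in I$, $|z-z'|\le\sqrt\eta$ and $\eta\le v\le K\eta$. The term $\varphi_v(z-z')$ of $Z_v(z,z')$ is at least $(2\pi eK\eta)^{-1/2}$. All other terms have arguments bounded away from zero, so their sum tends to zero uniformly. By \eqref{e:near},
\[
\sqrt\eta\;p^\theta(z',t_j;z,t_{j-1})\ge(2\pi eK)^{-1/2}-o(1),
\]
uniformly in $j$ and in such $z,z'$. For large $J$ we also have $|x-\xi|/J\le\sqrt\eta$. The integrand in \eqref{e:chain} is then positive at the point $z_j=\xi+j(x-\xi)/J$. It is continuous and nonnegative, so its integral is positive.
\end{proof}

\subsection{Proofs of well-posedness and approximation}\label{s:post}

Constants may now depend on $n$, $s$ and $T$. Let $L,L'\ge0$ have $\mu_0$-integrals $\cZ,\cZ'\in(0,\infty)$, and let $\mu,\mu'$ have densities $L/\cZ$ and $L'/\cZ'$. Since $(\sqrt u-\sqrt w)^2\le|u-w|$ and $|\cZ-\cZ'|\le\int|L-L'|\,d\mu_0$,
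\begin{equation}\label{e:hell}
d_{\rm H}(\mu,\mu')^2\le\int\Big|\frac L\cZ-\frac{L'}{\cZ'}\Big|\,d\mu_0\le\frac2\cZ\int|L-L'|\,d\mu_0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
As $q>2$ and $\rho\ge1$, we have $m_a^{1-q}(1\vee\|\theta\|)^q\ge\rho^{q-1}\ge\rho$. So \eqref{e:cdk} implies \eqref{e:moment}.

Every $\theta\in\Lambda_\alpha$ has a neighbourhood inside some $\Lambda(m,K)$. By Theorem \ref{t:dens}, $\cL^{y,s}(\theta)$ is therefore continuous and positive on $(0,1)^n\times\Lambda_\alpha$. For $m=m_a$ and $K=\|\theta\|$ we have $Q\le C\rho^{1/\alpha}$ on each observation interval, because $m_a^{-1/2}\le\rho^{1/2}\le\rho^{1/\alpha}$. Hence, uniformly in $y$,
\begin{equation}\label{e:dom}
0<\cL^{y,s}(\theta)\le C\rho(\theta)^{(n-1)/\alpha}.
\end{equation}
By \eqref{e:moment}, $0<\cZ(y,s)<\infty$, so the stated density determines a probability measure. If $y'\to y$, dominated convergence gives $\cL^{y',s}\to\cL^{y,s}$ in $L^1(\mu_0)$. Then \eqref{e:hell} gives $d_{\rm H}(\mu^{y,s},\mu^{y',s})\to0$.
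\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Since $\rho(\theta_k)\le C\rho(\theta)$, the bound \eqref{e:dom} shows that $\mu_k^{y,s}$ is well defined. Both $\theta$ and $\theta_k$ lie in $\Lambda(m_a/C,\,C(1\vee\|\theta\|))$, for which $Q\le C\rho(\theta)^{1/\alpha}$. Changing one factor of \eqref{e:lik} at a time, we get
\[
|\cL^{y,s}(\theta)-\cL^{y,s}(\theta_k)|\le C\rho(\theta)^{(n+3)/\alpha}F(\theta)\psi(k).
\]
Now apply \eqref{e:hell}.
\end{proof}

\subsection{Proof for Gaussian priors}\label{s:gauss}

\begin{proof}[Proof of Proposition \ref{p:gauss}]
In case (i), $m_a\ge e^{-\|f\|}$ and $\|\theta\|\le e^{\|f\|}(1+\|f\|)+\|\tilde f\|$. In case (ii), the function $1-e^{x-1}+\gamma x$ has a positive minimum on $[0,1]$, and so both $m_a^{-1}$ and $\|\theta\|$ are at most $C(1+\|f\|)$. By Fernique's theorem \cite{Fernique}, a Gaussian element $f$ of a separable Banach space satisfies $\E e^{\epsilon\|f\|^2}<\infty$ for some $\epsilon>0$. Thus $\rho$ has all moments in both cases.
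\end{proof}

\appendix
\section{The integrability condition without truncation}\label{s:app}

\begin{prop}
Let $n\ge2$ and $V=m_a^{1-q}\|\theta\|^q$ with $q>2/\alpha$. Assume only that $\E^{\mu_0}e^{CV}<\infty$ for some $C>0$. If $y_1=\dots=y_n$, then $\cZ(y,s)$ may be infinite. On the set of all other $y\in(0,1)^n$, the conclusions of Theorem \ref{t:main} hold.
\end{prop}

\begin{proof}
Take the constant coefficients $\theta=(u^2,0)$, with $u$ uniform on $(0,1)$. Then $V=u^2\le1$. Here $H_0=0$, so $p^\theta(x,t;x,\tau)=Z_{u^2(t-\tau)}(x,x)$, which is of order $1/u$ as $u\to0$ for $x\in(0,1)$. For constant data this gives $\cZ(y,s)=\infty$.

For other data it suffices to replace \eqref{e:dom} by $\cL^{y,s}\le CV^{(n-1)/\alpha}$, locally uniformly in $y$. Put $\kappa=\|\theta\|$ and note that $V\ge\kappa^2/m_a$. If $\kappa\ge1$, then $\rho\le V$ and \eqref{e:dom} is enough.

If $\kappa<1$, we use an exponential weight, as in Davies' method \cite{Davies}. Let $w(x)=\cos\pi x$, $\lambda=\pm\kappa^{-1/2}$ and $\tilde\theta=(a,b+\lambda aw')$, so that $\|\tilde\theta\|\le C$. Since $w'(0)=w'(1)=0$, Girsanov's theorem and It\^o's formula show that the law on $[\tau,t]$ of the reflected process for $\tilde\theta$ has density
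\[
\exp\Big(\lambda w(X_t)-\lambda w(\xi)-\int_\tau^t\big(\tfrac12\lambda aw''+\lambda bw'+\tfrac12\lambda^2a(w')^2\big)(X_r,r)\,dr\Big)
\]
with respect to its law for $\theta$. The integrand is bounded by an absolute constant. Hence $p^\theta\le Ce^{-\lambda(w(x)-w(\xi))}p^{\tilde\theta}$, everywhere by continuity. On each observation interval, Theorem \ref{t:dens} gives $p^{\tilde\theta}\le Cm_a^{-1/\alpha}\le C(V/\kappa^2)^{1/\alpha}$. Choosing the sign of $\lambda$ for each factor, we obtain
\[
\cL^{y,s}(\theta)\le C(V/\kappa^2)^{(n-1)/\alpha}e^{-S(y)/\sqrt\kappa},\qquad S(y)=\sum_{i<n}|w(y_{i+1})-w(y_i)| .
\]
The function $S$ is continuous, and it is positive for nonconstant $y$. The exponential therefore absorbs the power of $\kappa$, locally uniformly in such $y$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} R.~F. Bass and E.~Perkins. A new technique for proving uniqueness for martingale problems. \emph{Ast\'erisque}, 327:47--53, 2009. arXiv:0710.0860.

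\bibitem{CM} M.~Choulli and G.~Metafune. Two-sided Gaussian bounds for fundamental solutions of non-divergence form parabolic operators with H\"older continuous coefficients. arXiv:1908.11054, 2019.

\bibitem{CDK} J.-C. Croix, M.~Dashti, and I.~Z. Kiss. Nonparametric Bayesian inference of discretely observed diffusions. arXiv:2004.04636, 2020.

\bibitem{Davies} E.~B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 109:319--333, 1987.

\bibitem{FK} E.~B. Fabes and C.~E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.}, 48:845--856, 1981.

\bibitem{FS} E.~B. Fabes and D.~W. Stroock. A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. \emph{Arch. Rational Mech. Anal.}, 96:327--338, 1986.

\bibitem{Fernique} X.~Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris S\'er. A}, 270:1698--1699, 1970.

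\bibitem{Friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{KKM} V.~Konakov, A.~Kozhina, and S.~Menozzi. Stability of densities for perturbed diffusions and Markov chains. \emph{ESAIM Probab. Stat.}, 21:88--112, 2017. arXiv:1506.08758.

\bibitem{Latz} J.~Latz. On the well-posedness of Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8:451--482, 2020. arXiv:1902.10257.

\bibitem{MS} H.~P. McKean and I.~M. Singer. Curvature and the eigenvalues of the Laplacian. \emph{J. Differential Geom.}, 1:43--69, 1967.

\bibitem{Menozzi} S.~Menozzi. Parametrix techniques and martingale problems for some degenerate Kolmogorov equations. \emph{Electron. Commun. Probab.}, 16:234--250, 2011. arXiv:1011.1824.

\bibitem{Nickl} R.~Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008, 2022.

\bibitem{NS} R.~Nickl and J.~S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.}, 45:1664--1693, 2017. arXiv:1510.05526.

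\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. Diffusion processes with boundary conditions. \emph{Comm. Pure Appl. Math.}, 24:147--225, 1971.

\end{thebibliography}
\end{document}
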